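\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of Logarithmic Movement for\\ Convex Optimization with Nested Evolving Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Convex Optimization with Nested Evolving Feasible Sets (CONES)} asks an online algorithm to minimize a fixed loss $f$ over shrinking convex sets $S_1\supseteq\cdots\supseteq S_T$ in $\R^d$ while moving little. Karthick Krishna, Balasundaram and Vaze showed that their algorithm \textsc{Frugal} has non-positive regret and movement cost $O(d^{d/2}\log T)$ when $f$ is Lipschitz, smooth and strongly convex. Their proof depends on the Manselli--Pucci theorem on the length of steepest descent curves. We give a self-contained proof, about a page long, that needs neither this theorem nor smoothness and yields the stronger bound $O(8^d\log T)$. The geometric part uses only the basic inequality for Euclidean projections and Fubini's theorem.
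\end{abstract}

\section{Introduction}

Many optimization problems must be solved repeatedly while their constraints tighten, and every change of solution has a price. CONES, introduced by Karthick Krishna, Balasundaram and Vaze \cite{cones}, models this situation. A convex loss $f$ on a set $\cX\subset\R^d$ of diameter $D$ and a starting point $x_0\in\cX$ are given. In round $t$, an online algorithm $\cA$ sees a convex set $S_t\subseteq S_{t-1}$, where $S_0=\cX$, and then picks $x_t\in S_t$. Its {\bf regret} and {\bf movement cost} are
\[
\mathrm{Regret}_\cA(T)=\sum_{t=1}^T f(x_t)-T\min_{x\in S_T}f(x),
\qquad
M_\cA(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|.
\]

The main result of \cite{cones} (Theorem 6, with Lemma 1) concerns $G$-Lipschitz, $L$-smooth and $\mu$-strongly convex $f$. It states that an algorithm called \textsc{Frugal} has non-positive regret at all times and
\begin{equation}\label{eq:original}
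M_{\textsc{Frugal}}(T)=O\!\left(d^{d/2}\,\frac{2G+(L+\mu)D}{\mu}\,\log T\right).
\end{equation}
Our aim is a short proof of this result from first principles.

\subsection{Related Work}

{\bf CONES} The proof of \eqref{eq:original} in \cite{cones} cuts time into phases. A recurrence for the phase lengths controls the distances between the endpoints of phases. Inside a phase, the iterates are confined to a ball, their reversed path is shown to be a self-expanded curve, and its length is bounded by quoting Manselli and Pucci \cite{mp}. We keep the phases of \cite{cones}, and the idea of playing the regret test against strong convexity.

Sarkar and Chakrabartty \cite{sc} later obtained the optimal rate $\Theta(\sqrt{\log T})$, without smoothness and with polynomial dependence on $d$. Their upper bound is for a different algorithm, which runs the convex body chaser of \cite{bklls} as a black box on sublevel sets of growing scale, so it does not give \eqref{eq:original}. We borrow their device of appending a singleton set to account for the last move of a phase \cite[Lemma 3.6]{sc}.

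{\bf Nested convex body chasing (NCBC)} This is the case $f\equiv0$, where the optimal competitive ratio is now known to be $\Theta(\sqrt d)$ \cite{clw}. For the rule that always projects onto the new set, Argue et al.\ \cite[Theorem 1.3]{argue} derived the ratio $O(d^{(d+1)/2})$ from \cite{mp}.

{\bf Self-contracted curves} The length bounds in \cite{mp,dddl} use the mean width of the remaining part of a curve as a potential. They rest on the observation that, seen from any point of the curve, two later points subtend an angle of at most $\pi/2$. From this they find a spherical cap of directions in which the width drops. The radius of the cap shrinks with $d$, which makes the bounds superexponential. Our potential is a form of theirs, and we use the same observation.

{\bf Volume of cones} Hall, Prymak and Sujsuntinukul \cite{hps} used Moreau's decomposition \cite{moreau} to give an exponential lower bound on the measure of a self-dual cone. Lemma \ref{lem:cone} below is a crude bound of this kind. We prove it by combining that decomposition with the standard averaging argument behind the Rogers--Shephard inequality \cite{rs}.

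\subsection{Our Contributions}
\begin{enumerate}
\item We prove directly that successive projections onto nested convex sets travel at most $2\cdot8^d$ times the distance between their endpoints (Lemma \ref{lem:length}). The step we believe to be new is to translate a whole cone of directions by the direction of the current move. Only the volume of the cone then matters, and no spherical geometry or theory of curves is needed. We know of no earlier bound of the form $2^{O(d)}$.

\item When $f$ is {\bf strongly convex}, we deduce \eqref{eq:original} from this lemma and one telescoping inequality (Theorem \ref{thm:main}). The algorithm is unchanged, smoothness is dropped, and $d^{d/2}$ improves to $8^d$.

\item As an independent complement, we prove the accompanying lower bound with a single fixed input (Theorem \ref{thm:lower}). Its rate is already known from \cite{sc}.
\end{enumerate}
None of the results cited above is assumed in the proofs.

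\section{Assumptions and Notations}

Norms are Euclidean and logarithms are natural unless a base is shown. We write $B$ for the closed unit ball, $|E|$ for the volume of $E\subset\R^d$, and $\Pi_K$ for projection onto $K$.

\noindent\textbf{Assumption 1 (Sets)} The sets $\cX=S_0\supseteq S_1\supseteq\cdots\supseteq S_T$ are nonempty, compact and convex, and $\cX$ has diameter $D$.

\noindent\textbf{Assumption 2 (Loss)} On $\cX$, the function $f$ is $G$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.

Let $x_t^\star$ be the unique minimizer of $f$ over $S_t$, and let $v_t=f(x_t^\star)$. By nesting, $v_t$ is non-decreasing. We use two textbook inequalities. First, if $K$ is closed and convex, $p=\Pi_K(x)$ and $y\in K$, then
\begin{equation}\label{eq:proj}
\langle p-x,\,y-p\rangle\ge0,
\qquad\text{equivalently}\qquad
\|y-p\|^2+\|p-x\|^2\le\|y-x\|^2 .
\end{equation}
Second,
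\begin{equation}\label{eq:growth}
f(y)\ge v_t+\tfrac\mu2\|y-x_t^\star\|^2\qquad\text{for all }y\in S_t .
\end{equation}
Each follows by comparing the minimizer ($p$ or $x_t^\star$) with nearby points on the segment joining it to $y$. Neither requires $f$ to be differentiable.

\section{$f$ is Strongly Convex}

Playing $x_t^\star$ in every round is best for regret, and projecting the previous action is the cheapest way to stay feasible. \textsc{Frugal} projects unless this would make its regret positive. Below, $F_t$ is its cumulative loss.

\begin{algorithm}[H]
\caption{\textsc{Frugal} \cite{cones}, for strongly convex $f$}
\begin{algorithmic}[1]
\State $F_0\gets0$
\For{$t=1,\dots,T$}
\State $\hat x_t\gets\Pi_{S_t}(x_{t-1})$
\State \textbf{if} $F_{t-1}+f(\hat x_t)\le t\,v_t$ \textbf{then} $x_t\gets\hat x_t$ \textbf{else} $x_t\gets x_t^\star$
\State $F_t\gets F_{t-1}+f(x_t)$
\EndFor
\end{algorithmic}
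\end{algorithm}

\begin{definition}
A round is {\bf lazy} if the test in line 4 succeeds, and is a {\bf jump} otherwise. Round $1$ and all jumps are called {\bf heads}.
\end{definition}

\subsection{Upper Bound on the Movement Cost of \textsc{Frugal}}

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, $\mathrm{Regret}_{\textsc{Frugal}}(t)\le0$ for every $t\le T$, and
\[
M_{\textsc{Frugal}}(T)\le D+2\cdot8^d\left(D+\frac{4G}{\mu}\log T\right).
\]
\end{theorem}

For $T\ge2$, the right side is at most $5\cdot8^d\,\frac{2G+\mu D}{\mu}\log T$. Since $8^d=O(d^{d/2})$, this gives \eqref{eq:original} with an absolute implied constant.

The geometry needed for Theorem \ref{thm:main} concerns the following sequences.

\begin{definition}
Let $K_1\supseteq\cdots\supseteq K_n$ be nonempty closed convex sets in $\R^d$. A sequence $\sigma_0,\dots,\sigma_n$ with $\sigma_0\in\R^d$ and $\sigma_i=\Pi_{K_i}(\sigma_{i-1})$ is a {\bf projection curve}.
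\end{definition}

The point $\sigma_k$ lies in each of $K_1,\dots,K_k$. By \eqref{eq:proj}, none of the first $k$ steps increases the distance to it:
\begin{equation}\label{eq:contract}
\|\sigma_k-\sigma_j\|\le\|\sigma_k-\sigma_i\|\qquad\text{for }i\le j\le k.
\end{equation}

\begin{lemma}\label{lem:length}
Every projection curve satisfies $\sum_{i=0}^{n-1}\|\sigma_{i+1}-\sigma_i\|\le2\cdot8^d\,\|\sigma_n-\sigma_0\|$.
\end{lemma}

Theorem \ref{thm:main} is proved in Section \ref{sec:proofmain}. Suppose that the actions at consecutive heads $s<t$ are a distance $\delta$ apart. Between these rounds the optimal value rises by at least $\mu\delta^2/2$, while the average loss can exceed $v_s$ by at most $2G\delta(t-s)/t$. A jump requires the average to overtake the optimal value, so $\delta\le\frac{4G}{\mu}\log(t/s)$, and these bounds telescope.

Lemma \ref{lem:length} is proved in Section \ref{sec:prooflength}. For a random vector $\theta$, we follow the minimum of $\langle\theta,\cdot\rangle$ over the remaining points of the curve. This minimum never decreases, and with probability at least $8^{-d}$ a given step raises it by at least the length of that step.

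\begin{rem}
Appending the set $\{\Pi_{K_n}(\sigma_0)\}$ and applying Lemma \ref{lem:length} shows that projecting in every round is $2\cdot8^d$-competitive for NCBC.
\end{rem}

\subsection{Lower Bound on the Movement Cost for Any Algorithm}

\begin{theorem}\label{thm:lower}
Let $\cX=[-1,1]\times[1,3]$, $f(x)=\frac12\|x\|^2$, $c_R>0$ and $\lambda\in[0,1)$. For every sufficiently large $T$, there is an input on which any algorithm $\cA$ that keeps $\mathrm{Regret}_\cA(t)\le c_Rt^\lambda$ for all $t\le T$ has $M_\cA(T)=\Omega(\sqrt{\log T})$.
\end{theorem}

This implies the bound $\Omega(\sqrt{\log T/\log\log T})$ of \cite[Theorem 8]{cones}. The proof, in Section \ref{sec:prooflower}, uses the zigzag of minimizers from \cite{cones} and the sharper regret accounting from \cite{sc}. A fixed geometric schedule replaces their adaptive adversaries and the resulting recurrences.

\section{Conclusion}

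The guarantee for \textsc{Frugal} follows from one telescoping inequality and an elementary volume estimate. The same argument removes smoothness and makes the dependence on the dimension singly exponential. We have not optimized the base $8$, and we do not know whether the factor $\log T$ is tight for \textsc{Frugal} itself.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}
The regret bound $F_t\le tv_t$ holds by induction from $F_0=0$. In a lazy round it is the test itself, and at a jump $F_t\le(t-1)v_{t-1}+v_t\le tv_t$. In particular $f(x_1)\le v_1$, so $x_s=x_s^\star$ at every head $s$, including $s=1$.

Let $s<t$ be consecutive heads, and put $\delta=\|x_t-x_s\|$. The rounds strictly between them are lazy, so
\[
x_s,\ \hat x_{s+1},\ \dots,\ \hat x_t,\ x_t
\]
is a projection curve for $S_{s+1}\supseteq\cdots\supseteq S_t\supseteq\{x_t\}$. \textsc{Frugal} follows this curve but skips $\hat x_t$. By Lemma \ref{lem:length} and the triangle inequality, it moves at most $2\cdot8^d\delta$ in rounds $s+1,\dots,t$.

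By \eqref{eq:contract}, each $\hat x_\tau$ on the curve is within $\delta$ of $x_t$, hence within $2\delta$ of $x_s$. Thus $f(\hat x_\tau)\le v_s+2G\delta$. Since the test fails in round $t$ and $F_s\le sv_s$,
\[
tv_t<F_s+\sum_{\tau=s+1}^tf(\hat x_\tau)\le tv_s+2G\delta\,(t-s).
\]
On the other hand, $v_t-v_s\ge\frac\mu2\delta^2$ by \eqref{eq:growth}. Therefore
\begin{equation}\label{eq:telescope}
\delta\le\frac{4G}{\mu}\cdot\frac{t-s}{t}\le\frac{4G}{\mu}\,(\log t-\log s).
\end{equation}

Summing \eqref{eq:telescope} over consecutive heads bounds the movement between the first and last heads by $2\cdot8^d\cdot\frac{4G}{\mu}\log T$. From the last head onward, the actions form a projection curve in $\cX$, which costs at most $2\cdot8^dD$ by Lemma \ref{lem:length}. Round $1$ costs at most $D$.
\end{proof}

\section{Proof of Lemma \ref{lem:length}}\label{sec:prooflength}

We begin with the volume estimate.

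\begin{lemma}\label{lem:cone}
Let $A\subset\R^d$ satisfy $\langle a,a'\rangle\ge0$ for all $a,a'\in A$. Put $C=\{c\in\R^d:\langle c,a\rangle\ge0\text{ for all }a\in A\}$ and $Q=C\cap B$. Then $|Q|\ge4^{-d}|B|$.
\end{lemma}

\begin{proof}
The set $C$ is a closed convex cone containing $A$. Given $z\in B$, let $p=\Pi_C(z)$ and $q=p-z$. Taking $y=p+a$ in \eqref{eq:proj} gives $\langle q,a\rangle\ge0$ for every $a\in A$, and taking $y=0$ gives $\|p\|^2+\|q\|^2\le1$. So every $z\in B$ is a difference $p-q$ with $p,q\in Q$. In particular, the convex set $Q$ lies in no hyperplane, and $|Q|>0$.

By convexity, the set $p+Q=z+q+Q$ lies in both $2Q$ and $z+2Q$. Integrating over $z$ and using Fubini's theorem,
\[
|B|\,|Q|\le\int_{\R^d}\bigl|2Q\cap(z+2Q)\bigr|\,dz=|2Q|^2=4^d|Q|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:length}]
Let $\ell_i=\|\sigma_{i+1}-\sigma_i\|$. Draw $\theta$ uniformly from $2B$, and set
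\[
h_i=\min_{j\ge i}\,\langle\theta,\sigma_j\rangle .
\]
Then $h_0\le h_1\le\cdots\le h_n$, and \eqref{eq:contract} gives $h_n-h_0=\max_j\langle\theta,\sigma_n-\sigma_j\rangle\le2\|\sigma_n-\sigma_0\|$. So it suffices to show that $\mathbb{E}[h_{i+1}-h_i]\ge8^{-d}\ell_i$ for each $i<n$.

Fix $i$ with $\ell_i>0$. Put $a_j=\sigma_j-\sigma_i$ for $j>i$, and let $u=a_{i+1}/\ell_i$. For $i<j\le k$, \eqref{eq:contract} reads $\|a_k-a_j\|\le\|a_k\|$, which forces $\langle a_j,a_k\rangle\ge0$. Let $Q$ be the set that Lemma \ref{lem:cone} assigns to $A=\{a_j:j>i\}$. Its translate $u+Q$ lies in $2B$, so it contains $\theta$ with probability $|Q|/|2B|\ge8^{-d}$.

For $j>i$ we have $\sigma_j\in K_{i+1}$, so \eqref{eq:proj} gives $\langle u,\sigma_j-\sigma_{i+1}\rangle\ge0$, that is, $\langle u,a_j\rangle\ge\ell_i$. Hence, whenever $\theta\in u+Q$, we have $\langle\theta,a_j\rangle\ge\langle u,a_j\rangle\ge\ell_i$ for all $j>i$, and so
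\[
h_{i+1}\ge\langle\theta,\sigma_i\rangle+\ell_i\ge h_i+\ell_i .
\]
Since $h_{i+1}\ge h_i$ for every other $\theta$, we get $\mathbb{E}[h_{i+1}-h_i]\ge8^{-d}\ell_i$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

\begin{proof}
Let $n=\lfloor\sqrt T\rfloor$, $N=\lfloor\log_{100}n\rfloor$ and $\epsilon=N^{-1/2}$. For $0\le k\le N$, define
\[
n_k=100^kn\le T,\qquad z_k=\bigl((-1)^k\epsilon,\ 1+2k\epsilon^2\bigr)\in\cX,\qquad P_k=\mathrm{conv}\{z_k,\dots,z_N\}.
\]
Block $k$ consists of the rounds $n_{k-1}<t\le n_k$, where $n_{-1}=0$. Present $P_k$ throughout block $k$, and $P_N$ in any remaining rounds.

For $j>k$ we have $\langle z_k,z_j-z_k\rangle\ge-2\epsilon^2+2\epsilon^2=0$. Hence $f(x)\ge f(z_k)+\frac12\|x-z_k\|^2$ on $P_k$, and $v_t=f(z_k)$ in block $k$. Also $f(z_j)-f(z_{j-1})\le6\epsilon^2$ for $1\le j\le N$. If every action in some block $k\ge1$ were at distance at least $\epsilon/2$ from $z_k$, then
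\begin{align*}
\mathrm{Regret}_\cA(n_k)&=\sum_{t=1}^{n_k}\bigl(f(x_t)-v_t\bigr)-\sum_{j=1}^kn_{j-1}\bigl(f(z_j)-f(z_{j-1})\bigr)\\
&\ge\frac{99n_k}{100}\cdot\frac{\epsilon^2}{8}-\frac{n_k}{99}\cdot6\epsilon^2\ \ge\ \frac{n_k}{16N}.
\end{align*}
This exceeds $c_Rn_k^\lambda$ once $n^{1-\lambda}>16c_RN$, which holds for large $T$. So each block $k\ge1$ contains an action within $\epsilon/2$ of $z_k$. Consecutive points $z_k$ are at least $2\epsilon$ apart, and therefore $M_\cA(T)\ge(N-1)\epsilon=\Omega(\sqrt{\log T})$.
\end{proof}

\end{document}
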